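\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large The price of traffic-blind glue periods}
\centerline{\Large in polling systems with retrials}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the division of a fixed total mean glue period over the $N\ge2$ stations of a gated polling system with exponential retrials and total load $\rho<1$. The cost is a weighted sum of the mean waiting times. By optimizing an approximation, Abidini, Boxma, Kim, Kim and Resing obtained a rule that is \emph{traffic-blind}: it uses the arrival rates and service times only through $\rho$. We compare such rules, in exact cost, with the best glue period distributions, assuming finite second moments throughout.

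The worst-case ratio of their rule is exactly $(1-\rho)^{-2}$, for every $N\ge 2$. No traffic-blind rule, even with random glue periods, has a worst-case ratio below $N/(1+(N-1)(1-\rho))$. An explicit traffic-blind rule with constant glue periods attains this bound up to an additive constant $13$, for all $N$ and $\rho$.
\end{abstract}

\section{Introduction}

This paper is concerned with the following design question: how well can the glue periods of a polling system be chosen without knowing how the traffic is divided over the stations? We first describe the system and the earlier work on it, and then our answer.

In a polling system with retrials and glue periods, a single server visits $N$ stations cyclically. Each visit is preceded by a glue period, and only the customers who arrive or retry in that period are served. The model describes optical switches in which packets circulate in fiber delay loops. It was introduced by Boxma and Resing \cite{BR} and extended to $N$ stations by Abidini, Boxma and Resing \cite{ABR}. For constant glue periods, Kim and Kim \cite{KK} found the waiting time transform, and Abidini, Dorsman and Resing \cite{ADR} found the heavy traffic limit of the station sizes. A related revenue maximization problem is treated in \cite{ABKoR}.

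Abidini, Boxma, Kim, Kim and Resing \cite{ABKKR} posed the problem of minimizing $\sum_i c_i\E[W_i]$, a weighted sum of the mean waiting times, over all glue period distributions with a given total mean. They derived a pseudo conservation law (PCL), turned it into an approximation in the manner of Everitt \cite{Everitt}, and minimized the approximate cost. We call the resulting allocation the \emph{PCL rule}. It depends on the arrival rates and service times only through the total load $\rho$, and we call every rule with this property \emph{traffic-blind}. The property is attractive, because such a rule needs no retuning when traffic moves from one station to another. It is remarked in \cite{ABKKR} that the exact optimum need not have it. To our knowledge, no bound is available on the loss of the PCL rule or of any other traffic-blind rule.

We measure a rule by the supremum of its exact cost divided by the optimal cost, over all systems with $N\ge2$ stations and load $\rho$. For the PCL rule this ratio is exactly $(1-\rho)^{-2}$ (Theorem~\ref{thm:pcl}). For the best traffic-blind rule it lies between
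\[
\frac{N}{1+(N-1)(1-\rho)}\qquad\text{and}\qquad \frac{N}{1+(N-1)(1-\rho)}+13
\]
(Theorems \ref{thm:lower} and \ref{thm:upper}). Thus, with no extra information, the guarantee can be improved from $(1-\rho)^{-2}$ to order $\min\{N,(1-\rho)^{-1}\}$, and no further. In particular, it can be kept bounded in heavy traffic when $N$ is fixed.

The reason for the loss is that glue periods also act as priorities. This effect is visible in the limit of \cite{ADR}, and Levy \cite{Levy} proposed the closely related binomial-gated discipline for the purpose of prioritizing stations. We split the mean waiting time into a part due to the mean cycle and a part due to fluctuations. The PCL rule minimizes the first part, but may impose the worst priorities on the second.

Several ingredients of the analysis have classical origins. The splitting is akin to the decomposition of Cooper, Niu and Srinivasan \cite{CNS}. Following a single delay through later cycles is the idea of the descendant set method of Konheim, Levy and Srinivasan \cite{KLS}. Our lower bound on the optimal cost uses the achievable region argument of Coffman and Mitrani \cite{CM}. The main new tool is a bound on the fluctuation part, obtained by adding the stations one at a time (Proposition~\ref{prop:energy}). For load-dependent guarantees under a different lack of information, namely of the job sizes in a single queue, see Bansal, Kamphorst and Zwart \cite{BKZ}.

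Section~\ref{sec:model} describes the model and the rules. Sections \ref{sec:general} and \ref{sec:constant} contain bounds for general and for constant glue periods, respectively. The three results above are proved in Section~\ref{sec:choice}. Section~\ref{sec:further} mentions some open questions.

\section{The model}\label{sec:model}

The model is that of \cite{ABKKR}. Customers arrive at station $i$, $i=1,\ldots,N$, in a Poisson stream of rate $\lambda_i$, and have generic service time $B_i$. At station $i$ the server goes through a glue period $G_i$, a visit period, and a switchover time $S_i$. We call these three periods \emph{step $i$}, and read indices modulo $N$. A customer who arrives or retries in a glue period of its station is served in the visit that follows. All other customers stay in the orbit of their station $i$, where each retries at exponential rate $\nu_i>0$. The service times, glue periods and switchover times form independent i.i.d.\ sequences with finite second moments. We assume $\rho_i=\lambda_i\E[B_i]>0$ and $\rho=\sum_i\rho_i<1$, and write $\eps=1-\rho$. By $W_i$ we denote the steady-state time from arrival to start of service at station $i$.

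Let $L>0$ and weights $c_i>0$ be given, and put $c=\sum_ic_i$. A \emph{design} $G$ is a choice of glue period distributions with means $g_i=\E[G_i]>0$ such that $\sum_ig_i=L$. Its cost, and the optimal cost, are
\[
J(G)=\sum_{i=1}^Nc_i\E[W_i],\qquad J^*=\inf_GJ(G).
\]
All designs have the same mean cycle length $\E[C]=(L+\sum_i\E[S_i])/\eps$.

A \emph{traffic-blind rule} selects a design as a function of $N$, $\rho$, $L$, the weights, the retrial rates and the switchover time distributions. Its \emph{worst-case ratio} is the supremum of $J(G)/J^*$ over all values of the model parameters, weights and $L$, with $N$ and $\rho$ fixed.

To describe the PCL rule, define
\begin{equation}\label{eq:D}
\theta_j(g)=\coth\frac{\nu_jg}{2},\qquad
D_j(g)=\frac{1+\rho_j}{2}\,\E[C]+\frac{\E[C]-g}{e^{\nu_jg}-1}.
\end{equation}
It is shown in \cite[Section 4.4]{ABKKR} that the approximate cost is minimized by constant glue periods. For these it differs from $\sum_jc_jD_j(g_j)$ by a term that does not depend on the design, and it has a unique minimizer $g^*=(g_1^*,\ldots,g_N^*)$. The PCL rule selects $g^*$, and we put $D^*=\sum_jc_jD_j(g_j^*)$. The Lagrange conditions say that
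\begin{equation}\label{eq:lagrange}
c_j\Big(\frac1{e^{\nu_jg_j^*}-1}+\frac{\nu_j(\E[C]-g_j^*)}{4\sinh^2(\nu_jg_j^*/2)}\Big)\quad\text{is the same for all }j.
\end{equation}

Note that $2D_j(g)=(\E[C]-g)\theta_j(g)+g+\rho_j\E[C]$. Since $\theta_j(g)>1$ and $L\le\eps\E[C]$, we have for $0<g\le L$
\begin{equation}\label{eq:Dbounds}
\rho\,\E[C]\,(\theta_j(g)+\rho_j)\le 2D_j(g)\le\E[C]\,(\theta_j(g)+\rho_j).
\end{equation}
Finally, we write $Q_j=e^{-\nu_jG_j}$, $P_j=1-Q_j$, $q_j=\E[Q_j]$ and $p_j=\E[P_j]$.

\section{The polling system with general glue periods}\label{sec:general}

In this section we introduce a fluid process that describes how the system recovers from a unit delay. We then use it to bound the mean waiting times.

\subsection{The clearing process}

Let $\mathbf e_j$ be the $j$th unit column vector and $\one$ the column vector of ones. Define the nonnegative random matrix $M_j$ by
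\[
M_jx=x-P_jx_j\mathbf e_j+\rho_jP_jx_j\one .
\]
Put $|x|_\rho=\sum_l\rho_l|x_l|$. For $x\ge0$ we have $|M_jx|_\rho=|x|_\rho-\eps\rho_jP_jx_j$, and $M_j$ decreases no coordinate other than the $j$th. Hence a product $M$ of $N$ such matrices, one for each station, satisfies
\begin{equation}\label{eq:contract}
|Mx|_\rho\le\big(1-\eps\min_jP_j\big)|x|_\rho .
\end{equation}
The factor on the right is less than one with positive probability.

\emph{Clearing process $i$} starts from $x=\one$ and applies $M_{i+1},M_{i+2},\ldots$ cyclically, each time with a new independent glue period. Number the applications of $M_j$ by $n=0,1,\ldots$, and let $x_j(n)$ be the $j$th coordinate just before application $n$. Define
\[
y_j(n)=P_j(n)x_j(n),\qquad
H_j=\sum_{n\ge0}\Big((1-Q_j(n)^2)\,x_j(n)^2+\rho_jy_j(n)^2\Big).
\]
We add a superscript $(i)$ when the starting point matters.

This process can be read as follows. The server is absent during $[0,1]$, and afterwards makes visits of lengths $\rho_jy_j(n)$ without pausing. Each $x_j$ starts from zero at time $0$ and grows at unit rate, except that it is multiplied by $Q_j(n)$ at the start of visit $n$ to station $j$.

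We say that the stations are labelled \emph{by rank} if $c_1/\rho_1\ge\cdots\ge c_N/\rho_N$. With that labelling, put
\[
\sigma_j=1-\sum_{l\le j}\rho_l,\qquad\pi_j=\sigma_{j-1}\sigma_j,\qquad\Phi=\sum_{j=1}^N\frac{c_j}{\pi_j}.
\]
Formulas containing $\sigma_j$ or $\pi_j$ always use the labelling by rank, which need not be the order of the visits. Note that $\rho_j/\pi_j=1/\sigma_j-1/\sigma_{j-1}$ and $\pi_j\le1-\rho_j$.

\begin{prop}\label{prop:clear}
In every clearing process, almost surely,
\[
\sum_j\rho_jH_j=\frac\rho\eps,\qquad
\frac1{1-\rho_j}\le H_j\le\frac1{\eps^2},\qquad
\sum_jc_jH_j\ge\Phi .
\]
\end{prop}

\begin{proof}
Let $a_j(t)=t-T_j(t)/\rho_j$, where $T_j(t)$ is the time spent visiting station $j$ in $[0,t]$. At time $1$ and at the end of each visit $a_j$ equals $x_j$, and it is linear during visits. So $0\le a_j(t)\le t$. For $t\ge1$ we have $\sum_j\rho_ja_j(t)=1-\eps t$. This tends to zero by \eqref{eq:contract}, so the visits fill the interval $[1,1/\eps)$.

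The area under the sawtooth $x_j$ is $\frac12\sum_n(1-Q_j(n)^2)x_j(n)^2$. The graph of $a_j$ adds to it, for each $n$, a triangle of height $y_j(n)$ and base $\rho_jy_j(n)$. Therefore
\[
H_j=2\int_0^{1/\eps}a_j(t)\,dt\le\eps^{-2}.
\]
For a set $\mathcal A$ of stations with total load $r$, we have $\sum_{j\in\mathcal A}\rho_ja_j(t)\ge\min\{rt,1-(1-r)t\}$, with equality if $\mathcal A$ contains all stations. Integrating over $[0,1/(1-r)]$ gives
\[
\sum_{j\in\mathcal A}\rho_jH_j\ge\frac r{1-r},
\]
again with equality for the full set. This proves the first two assertions. For the last, label by rank and put $c_{N+1}/\rho_{N+1}=0$. Summation by parts gives
\[
\sum_jc_jH_j\ge\sum_j\Big(\frac{c_j}{\rho_j}-\frac{c_{j+1}}{\rho_{j+1}}\Big)\Big(\frac1{\sigma_j}-1\Big)=\Phi.\qedhere
\]
\end{proof}

The next proposition bounds from below the delay that one station causes at another.

\begin{prop}\label{prop:pair}
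Let $j\ne k$ and $\eps_k=1-\rho_k$. In every clearing process,
\[
\E[H_j]\ge1+\frac{1-\eps_k^2}{\eps_k}\,\kappa,\qquad\text{where}\quad
\kappa=\frac{p_kq_j}{p_j+\eps_kp_kq_j}.
\]
\end{prop}

\begin{proof}
The entries of the matrices are nondecreasing in the loads, and hence so is $H_j$. We may therefore put $\rho_l=0$ for $l\ne k$. Only the visits to $k$ then take time. Their lengths are $V_n=\rho_kP_k(n)x_k(n)$, where $x_k(0)=1$ and $x_k(n+1)=(1-\eps_kP_k(n))x_k(n)$.

Now $H_j$ is twice the area under the sawtooth $x_j$, which still tends to zero. It drops once between consecutive visits to $k$, and at most once before the first. The factors $Q_j(n)$ are independent of the visit lengths, so
\[
\E[H_j]\ge1+2\sum_nq_j^{n+1}\E[V_n]+\sum_n\E[V_n^2]+2\sum_{l<n}q_j^{n-l}\E[V_lV_n].
\]
Put $\mu=\E[P_k^2]$. Then $\sum_{n\ge0}p_kq_j^{n+1}(1-\eps_kp_k)^n=\kappa$ and $\sum_n\E[x_k(n)^2]=1/(2\eps_kp_k-\eps_k^2\mu)$. Hence the right-hand side equals
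\[
1+2\rho_k\kappa+\rho_k^2\,\frac{\mu+2\kappa(p_k-\eps_k\mu)}{\eps_k(2p_k-\eps_k\mu)} .
\]
As $\eps_k\kappa\le1$, the numerator is at least $\kappa(2p_k-\eps_k\mu)$. The result follows from $2\rho_k+\rho_k^2/\eps_k=(1-\eps_k^2)/\eps_k$.
\end{proof}

\subsection{Decomposition of the mean waiting times}

The fluctuations created in step $i$ are measured by
\[
v_i=\lambda_i\E[B_i^2]+\frac{\Var[S_i]}{\E[C]},\qquad v=\sum_{i=1}^Nv_i .
\]
These numbers do not depend on the design.

\begin{thm}\label{thm:dec}
For every design and every station $j$,
\begin{equation}\label{eq:dec}
\E[W_j]\ge D_j(g_j)+\frac12\sum_{i=1}^Nv_i\,\E[H_j^{(i)}],
\end{equation}
with equality if all glue periods are constant. Consequently,
\begin{equation}\label{eq:opt}
J^*\ge D^*+\tfrac12v\Phi .
\end{equation}
\end{thm}

\begin{proof}
Suppose that at the start of step $i$ the orbit sizes are, given a random vector $X$, independent and Poisson with means $\lambda_lX_l$. Given $X$ and $G_i$, the number of glued customers is then Poisson with mean $\lambda_i\Lambda_i$, where $\Lambda_i=P_iX_i+G_i$. By Poisson thinning it is independent of what remains in the orbits, and hence so is the visit time $V$. The same description therefore holds at the start of step $i+1$, with $X$ replaced by
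\[
X_i'=Q_iX_i+V+S_i,\qquad X_l'=X_l+G_i+V+S_i\quad(l\ne i).
\]
Putting $\xi_i=V-\rho_i\Lambda_i+S_i-\E[S_i]$, we can write this as
\begin{equation}\label{eq:rec}
X'=M_iX+G_i(\one-\mathbf e_i)+(\rho_iG_i+\E[S_i])\one+\xi_i\one .
\end{equation}
Given $X$ and $G_i$, the variable $\xi_i$ has mean zero and variance $\lambda_i\Lambda_i\E[B_i^2]+\Var[S_i]$. We show in the appendix that the steady state is of this form, with $X$ stationary from cycle to cycle and square integrable. The mean number served per cycle at station $i$ is $\lambda_i\E[C]$. Thus $\E[\Lambda_i]=\E[C]$ and $\E[\xi_i^2]=\E[C]v_i$.

Fix $j$, and let $A$ be the value of $X_j$ at the start of step $j$. Consider the customers of station $j$ who are in orbit, or are glued for a visit that has not yet begun. Their conditional mean number, divided by $\lambda_j$, grows at unit rate and drops from $A+G_j$ to $Q_jA$ when a visit to $j$ begins. Their expected total waiting time per cycle is thus $\frac12\lambda_j\E[(A+G_j)^2-Q_j^2A^2]$. During the visit, the Poisson batch being served accumulates a further expected waiting time $\frac12\lambda_j^2\E[\Lambda_j^2]\E[B_j]$. By Little's law and the independence of $A$ and $G_j$,
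\begin{align}
2\E[C]\E[W_j]={}&\E[1-Q_j^2+\rho_jP_j^2]\Var[A]\nonumber\\
&+\E[1-Q_j^2]a^2+2g_ja+\E[G_j^2]+\rho_j\E[(P_ja+G_j)^2],\label{eq:little}
\end{align}
where $a=\E[A]=(\E[C]-g_j)/p_j$.

We first bound the second line of \eqref{eq:little}. Write $\theta=\theta_j(g_j)$. Since $P_j^2=(1-Q_j^2)\tanh(\nu_jG_j/2)$, the inequalities of Cauchy--Schwarz and Jensen give $p_j^2\le\E[1-Q_j^2]/\theta$. Jensen's inequality also gives $2/p_j\ge\theta+1$. So the second line is at least
\[
\theta(\E[C]-g_j)^2+(\theta+1)g_j(\E[C]-g_j)+g_j^2+\rho_j\E[C]^2=2\E[C]D_j(g_j),
\]
with equality if $G_j$ is constant.

Next, let $\Sigma_i$ be the covariance matrix of $X$ at the start of step $i$. Conditioning on $G_i$ in \eqref{eq:rec} gives, in the positive semidefinite order,
\[
\Sigma_{i+1}\succeq\E[M_i\Sigma_iM_i^\top]+\E[C]v_i\one\one^\top,
\]
with equality if $G_i$ is constant. We iterate this backwards. The remainder tends to zero by \eqref{eq:contract}, and we obtain
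\[
\Var[A]\ge\E[C]\sum_iv_i\sum_{n\ge0}\E[x_j^{(i)}(n)^2],
\]
with equality if all glue periods are constant. Since $Q_j(n)$ is independent of $x_j^{(i)}(n)$, substitution in \eqref{eq:little} gives \eqref{eq:dec}. Proposition~\ref{prop:clear} and the definition of $D^*$ then give \eqref{eq:opt}.
\end{proof}

\section{The polling system with constant glue periods}\label{sec:constant}

In this section the glue periods are constant, and we derive two upper bounds for $H_j$. We write $\theta_j=\theta_j(g_j)=(1+q_j)/p_j$. With $\|\cdot\|$ the $\ell^2$ norm of a sequence,
\begin{equation}\label{eq:Hy}
H_j=(\theta_j+\rho_j)\|y_j\|^2 .
\end{equation}

\subsection{Generating functions of the clearing process}

In this subsection the stations are labelled in the order in which the clearing process visits them. Let $t_j(n)$ be the starting time of visit $n$ to station $j$, and put $t_{N+1}(n)=t_1(n+1)$ for $n\ge0$. With all sequences zero at $n=-1$,
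\begin{equation}\label{eq:filter}
y_j(n)=q_jy_j(n-1)+p_j\big(t_j(n)-t_j(n-1)\big).
\end{equation}
Moreover $t_{j+1}(n)=t_j(n)+\rho_jy_j(n)$ and $t_1(0)=1$. Denote generating functions by a hat, and define
\[
f_j(z)=\frac{p_j}{1-q_jz},\qquad\psi_j(z)=1+\rho_j(1-z)f_j(z),\qquad
\Psi_j=\prod_{l\le j}\psi_l,\qquad K_j=\frac{1-z}{1-z\Psi_j}.
\]
The recursions become $\hat y_j=(1-z)f_j\hat t_j$, $\hat t_{j+1}=\psi_j\hat t_j$ and $\hat t_1=1+z\hat t_{N+1}$. Hence
\begin{equation}\label{eq:gf}
\hat y_j=f_j\Psi_{j-1}K_N,\qquad(1-z)\hat t_{N+1}=\Psi_NK_N .
\end{equation}
Both sequences in \eqref{eq:gf} are summable, so these identities extend to $|z|=1$, $z\ne1$. There $2/(1-z)=1+\mathrm i\omega$ with $\omega$ real, and
\begin{equation}\label{eq:circle}
f_j=\frac{1+\mathrm i\omega}{\theta_j+\mathrm i\omega},\qquad
\psi_j=1+\frac{2\rho_j}{\theta_j+\mathrm i\omega},\qquad\text{so that}\quad|f_j|\le1<|\psi_j| .
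\end{equation}
Put $Z=z\Psi_{j-1}$. Since $|Z|\ge1$ and $Z\neq1$, the real part of $Z/(Z-1)$ is positive. Therefore
\[
\Big|\frac{K_{j-1}}{K_j}\Big|^2=\frac{|\theta_j+\mathrm i\omega+2\rho_jZ/(Z-1)|^2}{\theta_j^2+\omega^2}
\ge\frac{\theta_j^2}{\theta_j^2+\omega^2}\ge1-|f_j|^2 ,
\]
which we record as
\begin{equation}\label{eq:key}
|K_j|^2-|K_{j-1}|^2\le|f_jK_j|^2,\qquad|z|=1,\ z\ne1 .
\end{equation}

\subsection{Upper bounds for the clearing process}

\begin{prop}\label{prop:simple}
In every clearing process,
\[
H_j\le(1+\rho_j)\Big(1+\frac1\eps\sum_l\rho_l\sqrt{\theta_j/\theta_l}\Big)^2 .
\]
\end{prop}

\begin{proof}
The sequence $t_j(n)-t_j(n-1)$ is the sum of a unit mass at $n=0$ and the sequences $\rho_ly_l$, some of them shifted by one place. By \eqref{eq:filter}, $y_j$ is its convolution with $(p_jq_j^n)_{n\ge0}$, which has sum $1$ and norm $\theta_j^{-1/2}$. So $\|y_j\|\le\theta_j^{-1/2}+\sum_l\rho_l\|y_l\|$. By \eqref{eq:Hy} and Proposition~\ref{prop:clear}, $\|y_l\|\le\eps^{-1}\theta_l^{-1/2}$. Finally, $H_j\le(1+\rho_j)\theta_j\|y_j\|^2$.
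\end{proof}

The second bound compares an arbitrary clearing process with the terms of $\Phi$.

\begin{prop}\label{prop:energy}
Suppose that $\theta_j\ge\theta_0+\beta/c_j$ for all $j$, where $\theta_0,\beta>0$. Then there are numbers $\gamma_1,\ldots,\gamma_N\ge0$, with sum $\Gamma$, such that
\begin{equation}\label{eq:gamma}
\gamma_j\Big(\frac{\theta_0}{\rho_j}+\frac{\beta}{c_j(1-\sigma_j)}\Big)\le\frac1{\pi_j},\qquad j=1,\ldots,N,
\end{equation}
and such that, in every clearing process and for every station $k$,
\begin{equation}\label{eq:probe}
\|y_k\|^2\le\Gamma+\frac{2e}{\theta_k}.
\end{equation}
\end{prop}

\begin{proof}
Label the stations by rank. Let $\mathcal C_j$ be the clearing process of an auxiliary system that contains only stations $1,\ldots,j$ and visits them in this order, starting with station $1$. Let $I_{l,j}$ be the value of $\|y_l\|^2$ in $\mathcal C_j$. By \eqref{eq:gf} and Parseval's identity, $I_{l,j}$ is the average of $|f_l\Psi_{l-1}K_j|^2$ over the unit circle.

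For $l<j$ put $\Delta_{l,j}=I_{l,j}-I_{l,j-1}$. Inserting the matrices $M_j$ can only increase the coordinates $1,\ldots,j-1$, so $\Delta_{l,j}\ge0$. By \eqref{eq:circle} and \eqref{eq:key},
\[
|f_l\Psi_{l-1}|^2\big(|K_j|^2-|K_{j-1}|^2\big)\le|f_j\Psi_{j-1}K_j|^2,
\]
so $\Delta_{l,j}\le I_{j,j}$. Define
\[
\gamma_j=\rho_jI_{j,j}+\sum_{l<j}\rho_l\Delta_{l,j}.
\]
Then $0\le\gamma_j\le(1-\sigma_j)I_{j,j}$ and $\Gamma=\sum_l\rho_lI_{l,N}$. The first identity of Proposition~\ref{prop:clear}, applied to $\mathcal C_j$, reads $\sum_{l\le j}\rho_l(\theta_l+\rho_l)I_{l,j}=1/\sigma_j-1$. Subtracting the same identity for $j-1$, we get
\[
\frac{\rho_j}{\pi_j}=\rho_j(\theta_j+\rho_j)I_{j,j}+\sum_{l<j}\rho_l(\theta_l+\rho_l)\Delta_{l,j}
\ge\theta_0\gamma_j+\frac{\beta\rho_j}{c_j}I_{j,j}.
\]
Together with $I_{j,j}\ge\gamma_j/(1-\sigma_j)$, this proves \eqref{eq:gamma}.

The functions $\Psi_N$ and $K_N$ do not depend on the order of the stations. So by \eqref{eq:gf} and \eqref{eq:circle}, every clearing process of the original system has $\|y_k\|\le\|y\|$, where $\hat y=f_k\hat d$ and $\hat d=\Psi_NK_N$. For the rest of the proof, let $y_l$ refer to $\mathcal C_N$. The second identity of \eqref{eq:gf} gives
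\[
d(n)=1_{\{n=0\}}+\sum_l\rho_ly_l(n),\qquad d_0:=d(0)=\prod_l(1+\rho_lp_l)\le e .
\]
On the other hand, $d(n)=y(n)+(q_k/p_k)(y(n)-y(n-1))$ and $y(0)=p_kd_0$. Taking the inner product of both expressions for $d$ with $y$, we find
\begin{align*}
\langle y,d\rangle&=y(0)+\sum_l\rho_l\langle y,y_l\rangle\le p_kd_0+\tfrac12\|y\|^2+\tfrac12\Gamma,\\
\langle y,d\rangle&=\|y\|^2+\frac{q_k}{2p_k}\sum_{n\ge0}\big(y(n)-y(n-1)\big)^2\ge\|y\|^2+\tfrac12p_kq_kd_0^2 .
\end{align*}
Since $p_k\theta_k=1+q_k$, it follows that
\[
\theta_k\big(\|y\|^2-\Gamma\big)\le(1+q_k)(2d_0-q_kd_0^2)\le2d_0+q_kd_0(2-d_0).
\]
The last expression is at most $5$ if $d_0\le2$, and at most $2e$ otherwise. This proves \eqref{eq:probe}.
\end{proof}

\section{Traffic-blind choice of the glue periods}\label{sec:choice}

Throughout this section $N\ge2$ and $0<\rho<1$ are fixed. We first construct the systems used for the lower bounds. After that we present a rule that nearly attains the smaller of these bounds.

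\subsection{A family of examples}\label{sec:family}

Let $L=1$, and let $S_i=1$ and $B_i=b$ be constant for all $i$. There are $N-1$ \emph{light} stations, each with a small load $\delta$, weight $1$ and retrial rate $\eta$. The remaining station $k$ has load $\rho_k=\rho-(N-1)\delta$. Its weight and retrial rate will be chosen below. The arrival rates are $\lambda_i=\rho_i/b$, so $v=\rho b$. For a given design, neither $D_j$ nor $H_j$ depends on $b$.

Consider the constant design with $g_k=u$ and $g_j=(1-u)/(N-1)$ for $j\ne k$. Theorem~\ref{thm:dec} gives its exact cost. We bound $H_j$, $j\ne k$, by Proposition~\ref{prop:simple}, and use $H_k\le\rho/(\eps\rho_k)$ from Proposition~\ref{prop:clear}. Let first $b\to\infty$ and then $u\downarrow0$, so that $\theta_k\to\infty$. This gives
\begin{equation}\label{eq:bench}
\limsup_{b\to\infty}\frac{2J^*}{v}\le(N-1)(1+\delta)\Big(1+\frac{N\delta}\eps\Big)^2+\frac{c_k\rho}{\eps\rho_k}.
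\end{equation}
The right-hand side does not depend on the retrial rates, and tends to $N-1+c_k/\eps$ as $\delta\downarrow0$.

\subsection{The worst case of the PCL rule}

\begin{thm}\label{thm:pcl}
For all $N\ge2$ and $0<\rho<1$, the worst-case ratio of the PCL rule equals $(1-\rho)^{-2}$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:dec} and Proposition~\ref{prop:clear}, $J(g^*)\le D^*+\frac12vc\,\eps^{-2}$ and $J^*\ge D^*+\frac12vc$. So the ratio is at most $\eps^{-2}$.

For the converse, take $\nu_k=1$ in the family above. Note that $g^*$ does not depend on $b$ or $\delta$. For a light station $j$, the expression in \eqref{eq:lagrange} is at most $\E[C]/(\eta(g_j^*)^2)$. For station $k$ it is at least $c_k\rho\,\E[C]/(4\sinh^2(g_k^*/2))$. Either $g_k^*>1/2$, or some light station has $g_j^*\ge1/(2N)$, in which case
\[
\sinh(g_k^*/2)\ge\frac{\sqrt{c_k\rho\eta}}{4N}.
\]
Thus, as $\eta\downarrow0$, $p_k$ is at least a positive multiple of $\sqrt\eta$, whereas $p_j\le\eta$ for $j\ne k$. Hence $\kappa\to1/\eps_k$ in Proposition~\ref{prop:pair}, and its lower bound for $H_j$ tends to $\eps_k^{-2}$.

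We now use \eqref{eq:dec} and \eqref{eq:bench}, and let $b\to\infty$, $\eta\downarrow0$ and $\delta\downarrow0$, in this order. The worst-case ratio is found to be at least
\[
\frac{(N-1)\eps^{-2}}{N-1+c_k/\eps}.
\]
Letting $c_k\downarrow0$ finishes the proof.
\end{proof}

In this example the PCL rule in effect gives priority to the station that carries almost all the load and almost none of the weight.

\subsection{A lower bound for all traffic-blind rules}

\begin{thm}\label{thm:lower}
For all $N\ge2$ and $0<\rho<1$, every traffic-blind rule, with constant or random glue periods, has worst-case ratio at least
\[
\frac N{1+(N-1)(1-\rho)} .
\]
\end{thm}

\begin{proof}
Take $c_k=1$ and $\nu_k=\eta<1$ in the family of Section~\ref{sec:family}. The input of the rule then does not depend on $k$, $\delta$ or $b$. Given the selected design, let $k$ be a station for which $p_k$ is largest.

For $j\ne k$ we have $p_j\le p_k$ and $p_j\le\eta g_j\le\eta$. In Proposition~\ref{prop:pair} this gives $\kappa\ge q_j/(1+\eps_k)$, and so
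\[
\E[H_j]\ge1+q_j\frac{1-\eps_k}{\eps_k}\ge\frac{1-\eta}{\eps_k}.
\]
Also $H_k\ge1/\eps_k$ by Proposition~\ref{prop:clear}. Theorem~\ref{thm:dec} now gives $2J(G)/v\ge N(1-\eta)/\eps_k$. Compare this with \eqref{eq:bench}, and let $\eta,\delta\downarrow0$. The worst-case ratio is at least $(N/\eps)/(N-1+1/\eps)$, as claimed.
\end{proof}

\subsection{A nearly optimal rule}

Put
\[
s=\frac N{1+N\eps},\qquad\alpha=\eps s,\qquad\theta_j^*=\theta_j(g_j^*),\qquad F=\sum_jc_j\theta_j^*,
\]
so that $0<\alpha<1$ and $(1-\alpha)N=s$. Define
\begin{equation}\label{eq:w}
w_j=\frac{\alpha^2}{\eps c}+\frac{(1-\alpha)^2}{c_j}+\frac{\theta_j^*}F,\qquad j=1,\ldots,N.
\end{equation}
The \emph{balanced rule} selects $g^*$ if $\rho\le1/2$. If $\rho>1/2$, it selects the constant glue periods
\begin{equation}\label{eq:rule}
g_j=\frac1{\nu_j}\log\frac{\tau w_j+1}{\tau w_j-1},\qquad\text{that is,}\quad\theta_j=\tau w_j .
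\end{equation}
Here $\tau$ is determined by $\sum_jg_j=L$. It exists and is unique, because this sum decreases continuously from $\infty$ to $0$ as $\tau$ increases from $1/\min_jw_j$ to $\infty$. The rule is clearly traffic-blind.

A large $\theta_j$ means a low priority. The first term of \eqref{eq:w} limits the priority that any station can get. The second lowers the priority of stations with small weights. The third keeps $\sum_jc_jD_j$ under control.

\begin{thm}\label{thm:upper}
For all $N\ge2$ and $0<\rho<1$, the worst-case ratio of the balanced rule is at most
\[
\frac N{1+N(1-\rho)}+13 .
\]
In particular, it exceeds that of any traffic-blind rule by at most $13$.
\end{thm}

\begin{proof}
The last assertion follows from the first and Theorem~\ref{thm:lower}. For $\rho\le1/2$ the ratio is at most $4$ by Theorem~\ref{thm:pcl}, so let $\rho>1/2$. By Theorem~\ref{thm:dec} it suffices to show that
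\begin{equation}\label{eq:goal}
\sum_jc_jD_j(g_j)\le(s+4)D^*,\qquad\sum_jc_jH_j\le(s+13)\Phi,
\end{equation}
the latter in every clearing process.

Since $g$ and $g^*$ both sum to $L$, some $k$ has $g_k\ge g_k^*$. Then $\tau\theta_k^*/F\le\theta_k\le\theta_k^*$, so $\tau\le F$. Also $\sum_jc_jw_j=\alpha s+(1-\alpha)s+1=s+1$. Applying both sides of \eqref{eq:Dbounds}, we get
\[
\sum_jc_jD_j(g_j)\le\frac{\E[C]}2\Big((s+1)F+\sum_jc_j\rho_j\Big)\le\frac{s+1}\rho D^* .
\]
As $(s+1)/\rho=s+(1+\alpha)/\rho\le s+4$, the first part of \eqref{eq:goal} holds.

For the second part, put $r=\sum_jc_j\rho_j/c\le1$. From $1/\pi_j\ge1/(1-\rho_j)\ge\max\{1+\rho_j,4\rho_j\}$ we have
\begin{equation}\label{eq:Phi}
\Phi\ge c(1+r),\qquad\Phi\ge4cr .
\end{equation}
Since $\theta_j>1$,
\[
\sum_jc_j(\theta_j+\rho_j)\le\tau\sum_jc_j(1+\rho_j)w_j\le\tau\big(s(1+\alpha r)+3\big).
\]
We apply Proposition~\ref{prop:energy} with $\theta_0=\tau\alpha^2/(\eps c)$ and $\beta=\tau(1-\alpha)^2$. By \eqref{eq:Hy}, \eqref{eq:probe} and \eqref{eq:Phi},
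\begin{equation}\label{eq:main}
\sum_jc_jH_j\le\big(s(1+\alpha r)+3\big)\tau\Gamma+2e\,\Phi .
\end{equation}

It remains to bound $\tau\Gamma$. If $\alpha u_1+(1-\alpha)u_2=1$, then \eqref{eq:gamma} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\tau\gamma_j\le\frac{u_1^2\,\eps c\rho_j+u_2^2\,c_j(1-\sigma_j)}{\pi_j}.
\end{equation}
We have $\sum_j\rho_j/\pi_j\le1/\eps$ and $(1-\sigma_j)/\pi_j\le1/\pi_j-1$. Summing \eqref{eq:CS} therefore yields
\begin{equation}\label{eq:CSsum}
\tau\Gamma\le u_1^2c+u_2^2(\Phi-c).
\end{equation}
The choice $u_1=u_2=1$ shows that $\tau\Gamma\le\Phi$. We claim that moreover
\begin{equation}\label{eq:claim}
s(1+\alpha r)\tau\Gamma\le\big(s+\tfrac{65}{16}\big)\Phi .
\end{equation}
Since $\frac{65}{16}+3+2e<13$, the theorem then follows from \eqref{eq:main}.

\emph{Case 1: $c\ge3\alpha\Phi$.} Taking $u_1=0$ in \eqref{eq:CSsum} gives
\[
(1+\alpha r)\tau\Gamma\le\frac{(1+\alpha)(1-3\alpha)}{(1-\alpha)^2}\,\Phi\le\Phi,
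\]
which implies \eqref{eq:claim}.

\emph{Case 2: $c<3\alpha\Phi$.} We split $\gamma_j$ into the fractions $m_j=\max\{0,1-\frac54\pi_j\}$ and $1-m_j\le\frac54\pi_j$. For the second fraction, \eqref{eq:CS} with $u_2=0$ gives
\begin{equation}\label{eq:part1}
\sum_j(1-m_j)\tau\gamma_j\le\frac{5\eps c}{4\alpha^2}=\frac{5c}{4\alpha s}.
\end{equation}
For the first fraction we use
\[
\frac{m_j(1-\sigma_j)}{\pi_j}\le\frac1{\pi_j}-\Big(1+\frac{\rho_j}2\Big)^2 .
\]
If $m_j=0$, this follows from $1/\pi_j\ge1/(1-\rho_j)$. Otherwise the left side equals $1/\pi_j-1/\sigma_{j-1}-\frac54(1-\sigma_j)$, which is at most $1/\pi_j-1-\frac54\rho_j$, and the inequality again follows. By Jensen's inequality we conclude that
\[
\sum_j\frac{c_jm_j(1-\sigma_j)}{\pi_j}\le\Phi-c\Big(1+\frac r2\Big)^2 .
\]
Now take $u_2=1/(1+\alpha r/2)$ and $u_1=(1+r/2)u_2$ in \eqref{eq:CS}. Multiplying by $m_j\le1$ and summing, we obtain
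\begin{equation}\label{eq:part2}
\sum_jm_j\tau\gamma_j\le u_2^2\,\Phi\le\frac\Phi{1+\alpha r}.
\end{equation}
By \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:Phi},
\[
s(1+\alpha r)\tau\Gamma\le s\Phi+\frac54\Big(\frac c\alpha+cr\Big)\le s\Phi+\frac54\Big(3+\frac14\Big)\Phi,
\]
which is \eqref{eq:claim}.
\end{proof}

\subsection{A numerical comparison}

Table~\ref{tab:1} evaluates the formulas of Theorems \ref{thm:pcl}--\ref{thm:upper}. Lower bounds are rounded down and upper bounds are rounded up.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$ & $N$ & PCL rule & Any traffic-blind rule & Balanced rule\\
 & & (exact) & (at least) & (at most)\\ \hline
0.9 & 2 & 100 & 1.81 & 14.67\\
0.9 & 10 & 100 & 5.26 & 18.00\\
0.9 & 100 & 100 & 9.17 & 22.10\\ \hline
0.99 & 2 & 10000 & 1.98 & 14.97\\
0.99 & 10 & 10000 & 9.17 & 22.10\\
0.99 & 100 & 10000 & 50.25 & 63.00\\ \hline
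\end{tabular}
\caption{Worst-case ratios of the exact cost to the optimal cost.}
\label{tab:1}
\end{table}

Three comments are in order.
\begin{itemize}
\item For $\rho\ge0.8$ the guarantee of the balanced rule is better than that of the PCL rule for every $N$. At lower loads one may use whichever rule has the smaller guarantee.
\item The quotient of the last two columns tends to one when $N\to\infty$ and $\rho\uparrow1$, at any relative speed.
\item These are worst-case statements. The examples have slow retrials, and service times that are long compared with the glue periods. They do not conflict with the accuracy that \cite{ABKKR} reports in its numerical examples.
\end{itemize}

\section{Suggestions for further research}\label{sec:further}

We have determined the best worst-case ratio of a traffic-blind rule up to an additive constant. We do not expect the constant $13$ to be sharp, and the exact ratio remains open even for two stations.

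A second question concerns partial information. If each $\rho_i$ is known up to a given factor, the examples of Section~\ref{sec:family} are no longer available. It would be useful to know how the best ratio depends on that factor. In the other direction, one may ask what can be guaranteed when the total load is unknown as well.

\appendix
\section*{Appendix: The steady state as a Poisson mixture}

We justify the description of the steady state used in the proof of Theorem~\ref{thm:dec}. Observed at the starts of step $1$, the recursion \eqref{eq:rec} defines a Markov chain $X(n)$ on $[0,\infty)^N$. Its transition kernel is weakly continuous, since the compound Poisson law of $V$ is weakly continuous in $\Lambda_i$.

Start from $X(0)=0$ and put $b_n=(\E[|X(n)|_\rho^2])^{1/2}$. The matrices $M_i$ do not increase $|\cdot|_\rho$. Hence $\E[|X|_\rho]$ is at most $b_n$ plus a constant at every step of cycle $n$, and $\E[\xi_i^2]$ is at most a constant times $1+b_n$. The product of the matrices of that cycle is independent of $X(n)$. By \eqref{eq:contract} and Minkowski's inequality,
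\[
b_{n+1}\le\chi b_n+\chi'\big(1+\sqrt{b_n}\big),\qquad
\chi^2=\E\big[(1-\eps\min_jP_j)^2\big]<1,
\]
for some constant $\chi'$. So $(b_n)$ is bounded. The Ces\`aro averages of the laws of $X(n)$ are therefore tight. Any limit point is stationary, by weak continuity, and has finite second moments, by Fatou's lemma.

The corresponding Poisson mixture is a stationary distribution of the Markov chain of orbit sizes at the starts of step $1$. That chain can reach the empty state from every state, namely by a cycle without arrivals in which every customer is glued. Its stationary distribution is thus unique, and equals the mixture.

\begin{thebibliography}{99}

\bibitem{ABKKR} M.A. Abidini, O. Boxma, B. Kim, J. Kim and J. Resing. Performance analysis of polling systems with retrials and glue periods. arXiv:1610.05960, 2016.

\bibitem{ABKoR} M.A. Abidini, O. Boxma, T. Koonen and J. Resing. Revenue maximization in an optical router node -- allocation of service windows. arXiv:1602.00986, 2016.

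\bibitem{ABR} M.A. Abidini, O. Boxma and J. Resing. Analysis and optimization of vacation and polling models with retrials. \emph{Performance Evaluation} 98 (2016), 52--69.

\bibitem{ADR} M.A. Abidini, J.-P. Dorsman and J. Resing. Heavy traffic analysis of a polling model with retrials and glue periods. \emph{Stochastic Models} 34 (2018), 464--503.

\bibitem{BKZ} N. Bansal, B. Kamphorst and B. Zwart. Achievable performance of blind policies in heavy traffic. \emph{Mathematics of Operations Research} 43 (2018), 949--964.

\bibitem{BR} O. Boxma and J. Resing. Vacation and polling models with retrials. In \emph{Computer Performance Engineering}, Springer, 2014.

\bibitem{CM} E.G. Coffman, Jr. and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. \emph{Operations Research} 28 (1980), 810--821.

\bibitem{CNS} R.B. Cooper, S.-C. Niu and M.M. Srinivasan. A decomposition theorem for polling models: the switchover times are effectively additive. \emph{Operations Research} 44 (1996), 629--633.

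\bibitem{Everitt} D. Everitt. Simple approximations for token rings. \emph{IEEE Transactions on Communications} 34 (1986), 719--721.

\bibitem{KK} B. Kim and J. Kim. Analysis of the waiting time distribution for polling systems with retrials and glue periods. \emph{Annals of Operations Research} 277 (2019), 197--212.

\bibitem{KLS} A.G. Konheim, H. Levy and M.M. Srinivasan. Descendant set: an efficient approach for the analysis of polling systems. \emph{IEEE Transactions on Communications} 42 (1994), 1245--1253.

\bibitem{Levy} H. Levy. Binomial-gated service: a method for effective operation and optimization of polling systems. \emph{IEEE Transactions on Communications} 39 (1991), 1341--1350.

\end{thebibliography}

\end{document}
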